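\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cE}{{\cal E}}
\newcommand{\tp}{^{\mathrm t}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\osc}{\mathop{\rm osc}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\eps}{\varepsilon}

\title{Convergence of limit order sampling along all vanishing tick sizes in multi-dimensional asset trading games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A limit order strategy samples a vector-valued price path whenever it has moved a distance $\delta$ from the last sampled price. We consider continuous paths in any finite dimension that are typical in the sense of game-theoretic probability. We prove that the sampled quadratic variation, the Riemann sums of a given $C^1$ integrand and the normalized number of trades converge as $\delta\to0$ through all real values. One null set serves for all bounded convex order regions and for all execution errors of size $o(\delta)$, even errors chosen in hindsight. Errors of a fixed relative size cannot be allowed. In particular the divider count $N(\delta)$ of $d$-dimensional Brownian motion on $[0,T]$ satisfies $\delta^2N(\delta)\to dT$ almost surely. The proof shows that two nearby sequences of orders separate with Lyapunov exponent zero, and that given the path they do so independently at different small scales.
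\end{abstract}

\section{Introduction}

In the game-theoretic probability of Shafer and Vovk \cite{SV}, a property of price paths is established by a trading strategy which becomes infinitely rich when the property fails. Takeuchi, Kumon and Takemura \cite{TKT} carried this program into continuous time by means of limit orders, and Vovk \cite{Vovk} developed their approach into a general theory.

For several assets, Kumon, Takemura and Takeuchi \cite[Section 4]{KTT} trade each time the vector of returns since the last trade reaches the sphere of radius $\delta$. They measure the jaggedness of the path by the lower and upper limits, as $\delta\to0$, of the rescaled sum of squared returns. For geometric Brownian motion they identify the sampled quadratic variation with the true one, and they remark that other norms may replace the Euclidean norm. This leaves a basic question open. Does the measurement have a limit as the real parameter $\delta$ tends to zero, and is the resulting quadratic variation independent of the norm?

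Convergence is well understood along a sequence $\delta_n$ which is fixed in advance and decreases fast enough. See Karandikar \cite{Kar} for semimartingales, and Vovk \cite{Vovk} and Perkowski and Pr\"omel \cite{PP} for typical price paths. Exits from ellipsoids, including the limiting number of trades, are treated by Gobet and Landon \cite{GL} and Gobet and Stazhynski \cite{GS}. In these results the null set depends on the sequence. This dependence matters, because partitions chosen in hindsight can give Brownian motion an arbitrary quadratic variation \cite{DOS}.

In dimension one, symmetric limit orders are executed on a lattice of price levels. Chacon, Le Jan, Perkins and Taylor \cite{CLPT} proved for Brownian motion that one null set serves for all partitions generated by price levels. Their theorem was extended to a large class of semimartingales by Lemieux \cite{Lem}, and an analogue for fractional Brownian motion with index below $1/2$ is given in \cite{DLMP}. In dimension $d\ge2$ there is no such lattice. Each sphere is centered at the previous exit point, and this point is a discontinuous function of $\delta$. A very small change of $\delta$ may alter all later trades, so exceptional tick sizes could conceivably produce a biased measurement.

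We prove that this does not happen. For typical continuous price paths in any dimension, the quadratic variation, the Riemann sums of a fixed $C^1$ integrand and the normalized empirical distribution of the trades converge along every sequence of tick sizes tending to zero (Theorem \ref{thm:main}). The order region may be any convex body around the origin, varying continuously in time. Each order may also be executed with an error $o(\delta)$ by a broker who knows the whole path. This tolerance is sharp (Proposition \ref{prop:sharp}).

The simplest measure-theoretic case already appears to be new. Let $N(\delta)$ be the number of steps made by dividers of opening $\delta$ along a standard Brownian path in $\R^d$, $d\ge2$, up to time $T$. Then
\begin{equation}\label{eq:divider}
\lim_{\delta\downarrow0}\delta^2N(\delta)=dT\qquad\text{almost surely.}
\end{equation}

The idea of the proof is as follows. Every sequence of $N$ trades can be followed, to any prescribed accuracy, by one of about $e^{CN}$ sequences of stopping times. This is too many for a union bound, and we reduce the number to $e^{\eps N}$. The logarithm of the distance between two nearby sequences of orders is asymptotically a centered random walk. In analogy with Ruelle's inequality \cite{Ruelle}, one then expects zero entropy. A vanishing exponent is not sufficient, however, since an exceptional sequence may expand faster than a typical one. The additional fact is that the expansions at different small scales are asymptotically independent given the path. No sequence can therefore be exceptional at most scales, and we describe each sequence at a scale where it is not. Lyapunov exponents for two reflected processes driven by one Brownian path were studied in \cite{BCP}.

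Section \ref{sec:main} sets up the game and states the main theorem. Section \ref{sec:bm} contains the central argument, a uniform law of large numbers for Brownian motion. In Section \ref{sec:game} we transfer it to typical price paths. Section \ref{sec:sharp} shows that the execution error has to be $o(\delta)$, and Section \ref{sec:disc} lists some remaining questions.

\section{Limit order sampling and its implication for the measurement of jaggedness}\label{sec:main}

Market chooses a path $S\in C([0,T];\R^d)$. A simple strategy of Investor consists of stopping times $0=\theta_0\le\theta_1\le\cdots$, finitely many of which are below $T$ on each path, and bounded holdings $F_n\in\R^d$ determined at time $\theta_n$. Its gain is
\[
G(t)=\sum_nF_n\cdot\big(S(\theta_{n+1}\wedge t)-S(\theta_n\wedge t)\big).
\]
A constant plus a gain is a simple capital process. As in \cite{Vovk}, Investor \emph{can force} an event $E$ if there are countably many nonnegative simple capital processes, of finite total initial capital, whose sum at time $T$ is infinite outside $E$. We then also say that $E$ holds for typical price paths.

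Countably many events which can be forced can be forced together. A nonnegative local martingale is a supermartingale, so a forced event has probability one whenever $S$ is a local martingale. The same holds after an absolutely continuous change of measure, for example for nondegenerate geometric Brownian motion with drift.

We write $|x|$ for the Euclidean norm of a vector and for the largest absolute entry of a matrix. A \emph{body} is a compact convex set $K\subset\R^d$ with the origin in its interior. Its gauge is $g_K(x)=\inf\{\rho>0:x\in\rho K\}$. A \emph{shape} is a family of bodies $K(t)$, $0\le t\le T$, continuous in the Hausdorff metric. Given a shape, a tick size $\delta>0$ and a slippage $\eta\in[0,1)$, the path is sampled in the following way.

\medskip\noindent\textsc{Limit Order Sampling}\\
\textbf{Protocol:}
\begin{quote}
Market announces the whole path $S$.\\
Broker announces $0=t_0<t_1<\dots<t_N\le t_{N+1}=T$ such that
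\begin{align*}
g_{K(t_k)}(S(t)-S(t_k))&\le(1+\eta)\delta, && t_k\le t\le t_{k+1},\ k\le N,\\
g_{K(t_k)}(S(t_{k+1})-S(t_k))&\ge(1-\eta)\delta, && k<N.
\end{align*}
\end{quote}

We call any such $\pi=(t_k)$ a \emph{$(\delta,\eta)$-partition}. Successive first exit times form a $(\delta,0)$-partition. Let $\pi_m$ denote the partition by successive first exits from Euclidean balls of radius $2^{-m}$.

Put $\Delta_k(t)=S(t_{k+1}\wedge t)-S(t_k\wedge t)$. For $f:\R^d\to\R^d$ and $\varphi:\R^d\to\R$ define
\begin{gather*}
V^\pi(t)=\sum_{k\le N}\Delta_k(t)\Delta_k(t)\tp,\qquad
I_f^\pi(t)=\sum_{k\le N}f(S(t_k))\cdot\Delta_k(t),\\
C_\varphi^\pi(t)=\delta^2\sum_{k<N,\ t_{k+1}\le t}\varphi\big(\Delta_k(t)/\delta\big).
\end{gather*}
For $\varphi\equiv1$ the last quantity is $\delta^2$ times the number of trades. Let $\Sigma$ be a nonnegative definite matrix of trace one, possibly singular. Let $B$ be Brownian motion with covariance $\Sigma$ started at $0$, and let $\tau$ be its hitting time of $\partial K$. We set
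\[
\mu_\varphi(K,\Sigma)=\frac{E\,\varphi(B(\tau))}{E\,\tau}.
\]

\begin{theorem}\label{thm:main}
Fix a $C^1$ map $f:\R^d\to\R^d$. Investor can force the following event.

The functions $V^{\pi_m}$ and $I_f^{\pi_m}$ converge uniformly to limits $[S]$ and $\int f(S)\cdot dS$. Put $A=\tr[S]$ and $\Sigma=d[S]/dA$. For every shape $K(\cdot)$, every continuous $\varphi$, and every sequence of $(\delta_n,\eta_n)$-partitions $\pi(n)$ with $\delta_n\to0$ and $\eta_n\to0$, we have, uniformly in $t\in[0,T]$,
\begin{align}
V^{\pi(n)}(t)&\to[S](t),\label{eq:V}\\
I_f^{\pi(n)}(t)&\to\int_0^tf(S)\cdot dS,\label{eq:I}\\
C_\varphi^{\pi(n)}(t)&\to\int_0^t\mu_\varphi(K(s),\Sigma(s))\,dA(s).\label{eq:C}
\end{align}
\end{theorem}

Dyadic convergence is known in essence \cite{Vovk,PP} and only serves to name the limits. The content of the theorem is that the shape, the tick sizes and the partitions are chosen after the path. In particular the limits exist as $\delta\downarrow0$ through real values. For the unit ball $E\tau=1$, because $|B(t)|^2-t$ is a martingale. Thus (\ref{eq:divider}) is a special case of (\ref{eq:C}).

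Now let $S$ have positive components. The rule of \cite{KTT} is first exit sampling for the shape $K(t)=\{(\diag S(t))x:|x|\le1\}$. Let $x_1,\dots,x_N$ be the return vectors between trades. The log capital of a constant proportional strategy $\alpha$ is $\Phi_{0,N}(\alpha)=\sum_n\log(1+\alpha\cdot x_n)$, where the sum also includes a fixed number of training vectors of norm $O(\delta)$. Let $\alpha_N^*$ be its maximizer. Define
\[
\Gamma=\int_0^T(\diag S)^{-1}\,d[S]\,(\diag S)^{-1},\qquad
s_\infty^j=\log\frac{S^j(T)}{S^j(0)}+\frac12\Gamma^{jj}.
\]

\begin{corollary}\label{cor:sos}
For typical positive price paths, $\sum_{n=1}^Nx_nx_n\tp\to\Gamma$ and $\delta^2N\to\tr\Gamma$ as $\delta\downarrow0$. If moreover $\Gamma$ is nonsingular, then
\[
\alpha_N^*\to\Gamma^{-1}s_\infty,\qquad
\Phi_{0,N}(\alpha_N^*)\to\tfrac12s_\infty\tp\Gamma^{-1}s_\infty .
\]
\end{corollary}

\begin{proof}
Integrating the continuous weights $1/(S^iS^j)$ against (\ref{eq:V}) gives the first limit, and its trace is the second. Since $N\delta^3\to0$, expanding the logarithm gives $\sum x_n\to s_\infty$ and then $\Phi_{0,N}(\alpha)\to\alpha\cdot s_\infty-\frac12\alpha\tp\Gamma\alpha$ locally uniformly. These functions are concave and the limit has a unique maximizer, so the maximizers and the maxima converge.
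\end{proof}

Thus the condition $\delta\alpha_N^*\to0$, which is assumed in \cite[Theorem 4.1]{KTT}, holds for typical positive paths with nonsingular $\Gamma$.

\section{A uniform law of large numbers for Brownian motion}\label{sec:bm}

In this section $W$ is standard Brownian motion in $\R^d$ with filtration $(\cF_t)$. We fix a body $K$ with gauge $g$ and a continuous function $\varphi$. Take $\lambda\ge1$ with $|x|/\lambda\le g(x)\le\lambda|x|$, so that $g$ is $\lambda$-Lipschitz. The constants $C,C_1,c_0,q$ depend only on $K$ and $\varphi$. We write $\osc(s,t)$ for the diameter of the piece of path between the times $s$ and $t$, taken in either order.

An \emph{$\eta$-chain} is a finite sequence $t_0<t_1<\cdots$ such that for each $k\ge1$
\[
g(W-W(t_{k-1}))\le1+\eta\ \text{ on }[t_{k-1},t_k],\qquad g(W(t_k)-W(t_{k-1}))\ge1-\eta .
\]
The $t_k$ need not be stopping times. Events asserting the existence of a chain are projections of Borel sets, hence measurable after completion.

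Suppose that $g(W(s)-c)\le1/2$. The \emph{exact chain from $(s,c)$} begins with the first time after $s$ at which $g(W-c)=1$. Each later point is the first time at which the increment since the previous point has gauge $1$. We denote the exact chain from $(0,0)$ by $\tau_1<\tau_2<\cdots$ and put $\tau_0=0$.

\begin{theorem}\label{thm:bm}
For every $\kappa\in(0,1)$ there is $\eta>0$ such that the following holds with probability tending to one as $N\to\infty$. Every $\eta$-chain $t_0<\dots<t_k$ with $t_0\le N$ and $k\le N$ satisfies
\begin{gather*}
|t_k-t_0-kE\tau_1|\le\kappa N,\qquad
\Big|\sum_{j=1}^k\varphi(\Delta_j)-kE\varphi(W(\tau_1))\Big|\le\kappa N,\\
\Big|\sum_{j=1}^kW(t_{j-1})\Delta_j\tp-\int_{t_0}^{t_k}W\,dW\tp\Big|\le\kappa N,
\end{gather*}
where $\Delta_j=W(t_j)-W(t_{j-1})$.
\end{theorem}

\subsection{Describing one step by stopping times}

The first lemma locates one step to accuracy $r$ at a cost which does not depend on $r$.

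\begin{lemma}\label{lem:step}
Let $0<r\le1/(8\lambda)$. Let $\sigma$ be a finite stopping time, and let $c$ be $\cF_\sigma$-measurable with $g(W(\sigma)-c)\le1/2$. There are stopping times $u_j\ge\sigma$ and events $U_j\in\cF_{u_j}$, $j\ge1$, with the following properties.
\begin{itemize}
\item[(a)] $g(W-c)\le2$ on $[\sigma,u_j]$, and $P(U_j\mid\cF_\sigma)\le Cq^j$ with $q<1$.
\item[(b)] On $U_j$ we have $g(W-c)\le1+2\lambda r$ on $[\sigma,u_j]$, and $g(W(u_j)-c)\ge1-2\lambda r$.
\item[(c)] Let $s<t$ be a $\lambda r$-chain with $|W(s)-c|\le r$, and let $g(W-c)\le1/2$ between $\sigma$ and $s$. Then for some $j$ the event $U_j$ occurs, $u_j\le t$, and $|W-W(u_j)|\le r$ on $[u_j,t]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $v_0=\sigma$. Let $\tilde u_j$ be the first time $\ge v_{j-1}$ at which $g(W-c)\ge1-2\lambda r$. Let $v_j$ be the first later time at which $|W-W(\tilde u_j)|=r$. Let $u_j$ be the minimum of $\tilde u_j$ and the first time after $\sigma$ at which $g(W-c)=2$. Define
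\[
U_j=\{g(W-c)\le1+2\lambda r\text{ on }[\sigma,u_j]\}.
\]
On $U_j$ we have $u_j=\tilde u_j$, which gives (b).

Every subgradient of $g$ at a nonzero point has length at least $1/\lambda$. The move from $\tilde u_j$ to $v_j$ is uniform on a sphere. With conditional probability at least $q_0=q_0(d)>0$ it therefore increases $g(W-c)$ by at least $r/(2\lambda)$, and in that case $\tilde u_{j+1}=v_j$. A run of $j_1=\lfloor8\lambda^2\rfloor+1$ such moves takes $g(W-c)$ above $1+2\lambda r$. Hence $P(U_{j+j_1}\mid\cF_{\tilde u_j})\le(1-q_0^{j_1})1_{U_j}$, which gives (a).

In (c) we have $g(W(t)-c)\ge1-2\lambda r>1/2$. So $t>\sigma$ and $t\ge\tilde u_1$. Also $g(W-c)\le1+2\lambda r$ on $[\sigma,t]$. Take the largest $j$ with $\tilde u_j\le t$. Then $U_j$ occurs, and $t<v_j$, since otherwise $\tilde u_{j+1}\le t$.
\end{proof}

Suppose that the lemma is applied $k$ times with indices ${\bf j}=(j_1,\dots,j_k)$, each application starting no earlier than the end of the preceding one. Call ${\bf j}$ \emph{valid} if all the corresponding events $U_j$ occur. This has probability at most $\prod_iCq^{j_i}$. If $E_{\bf j}$ are events with $P({\bf j}\text{ valid},\,E_{\bf j})\le\gamma$ for all ${\bf j}$, then
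\begin{equation}\label{eq:count}
P(E_{\bf j}\text{ occurs for some valid }{\bf j})
\le\sum_{\bf j}\Big(\gamma\prod_iCq^{j_i}\Big)^{1/2}\le C_1^k\gamma^{1/2},
\end{equation}
where $C_1\ge1$ does not depend on the accuracy $r$.

\subsection{Absence of expansion at most scales}

We use the following continuity property, whose proof is in the Appendix. Chains of a general continuous path are defined as for $W$.

\begin{lemma}\label{lem:stab}
Almost every Brownian path $w$ has the following properties for all $k\ge1$. The gauge $g$ is differentiable at $w(\tau_k)-w(\tau_{k-1})$. If $w_n\to w$ locally uniformly, $\eta_n\to0$, and $0=t_0^n<\dots<t_k^n$ is an $\eta_n$-chain of $w_n$, then $t_k^n\to\tau_k$.
\end{lemma}

The exact chain from $(0,y)$, preceded by the time $0$, is a $\lambda|y|$-chain. So the lemma applies to it as $y\to0$.

In the next lemma it is essential that $p$ may be chosen after $M$.

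\begin{lemma}\label{lem:key}
Let $\eps\in(0,1)$, let $M$ be a sufficiently large integer, and put $\Lambda=e^{\eps M}$. For all $a,p>0$ there are an integer $L$ and scales $r_1>\dots>r_L\ge2r_*>0$, with $2\Lambda r_1\le a$, which have the following property.

Let $|y_i|\le r_i$ for $1\le i\le L$, and let $(\tau_k^i)$ be the exact chain from $(0,y_i)$. With probability at least $1-p$, every $2\lambda r_*$-chain $0=t_0<\dots<t_{M+1}$ satisfies
\begin{itemize}
\item[(G1)] $\tau_M^i\le t_{M+1}$ and $\osc(\tau_k^i,t_k)\le a$ for all $i\le L$ and $1\le k\le M$;
\item[(G2)] $|W(\tau_M^i)-W(t_M)|\le\Lambda r_i$ for all but at most $\eps L$ values of $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $L\ge4/(\eps^2p)$ and $r_i=\rho^i$. Put
\[
v_0^i=y_i/r_i,\qquad v_k^i=\big(W(\tau_k^i)-W(\tau_k)\big)/r_i .
\]
We claim that, for $M$ large depending only on $\eps$ and $d$,
\begin{equation}\label{eq:claim}
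\limsup_{\rho\to0}\ \sup_{y_1,\dots,y_L}P\big(\#\{i:|v_M^i|\ge\Lambda/2\}>\eps L\big)\le\frac1{\eps^2L}\le\frac p4 .
\end{equation}
This suffices. Indeed, choose $\rho$ so small that $2\Lambda\rho\le a$ and the probability in (\ref{eq:claim}) is at most $p/2$. By Lemma \ref{lem:stab} we may also arrange that, outside an event of probability $p/4$, (G1) holds for all $2\lambda\rho$-chains starting at $0$ and all $y_i$. Then choose $r_*\le r_L/2$ so small that, outside another event of probability $p/4$, all $2\lambda r_*$-chains starting at $0$ satisfy $|W(t_M)-W(\tau_M)|\le r_L/2$.

To prove (\ref{eq:claim}), it is enough to consider a sequence $\rho\to0$ along which each $v_0^i$ converges.

\emph{Step 1: the magnified paths are asymptotically independent.} For $k\le M$ let $s_{ik}=\tau_k\wedge\tau_k^i$ and
\[
\beta_{ik}(u)=r_i^{-1}\big(W(s_{ik}+r_i^2u)-W(s_{ik})\big).
\]
Each $\beta_{ik}$ is a Brownian motion, so the joint laws of $(W,(\beta_{ik}))$ are tight. Take compactly supported step functions $h_0,h_{ik}$ on $[0,\infty)$, extended by zero. Then
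\[
\int h_0\cdot dW+\sum_{i,k}\int h_{ik}\cdot d\beta_{ik}=\int h\cdot dW,\qquad
h(t)=h_0(t)+\sum_{i,k}\frac1{r_i}h_{ik}\Big(\frac{t-s_{ik}}{r_i^2}\Big).
\]
The process $h$ is adapted, and $\int|h|^2$ is bounded by a constant. In $\int|h|^2$ a cross term between different scales, including the scale $1$ of $h_0$, is $O(\rho)$. A cross term within one scale vanishes eventually, since $s_{ik}\to\tau_k$ and the $\tau_k$ are distinct. Hence $\int|h|^2\to\int|h_0|^2+\sum\int|h_{ik}|^2$ almost surely. The identity
\[
E\exp\Big(\sqrt{-1}\int h\cdot dW+\frac12\int|h|^2\Big)=1
\]
now shows that $(W,(\beta_{ik}))$ converges in law to a family of independent Brownian motions. By the Skorokhod representation we may assume almost sure locally uniform convergence. We mark limits with a bar.

\emph{Step 2: the limiting recursion.} Let $\bar x_k$ be the $k$-th increment of the exact chain of $\bar W$. Put $\gamma_k=|\nabla g(\bar x_k)|$ and $\nu_k=\nabla g(\bar x_k)/\gamma_k$. Since $g$ is convex and differentiable at $\bar x_k$, its subgradients at nearby points tend to $\gamma_k\nu_k$. Therefore
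\begin{equation}\label{eq:strict}
g(x)-g(x')=\gamma_k\,\nu_k\cdot(x-x')+o(|x-x'|)\qquad(x,x'\to\bar x_k).
\end{equation}

Suppose that $v_{k-1}^i\to\bar v_{k-1}^i$, and write $z=\nu_k\cdot\bar v_{k-1}^i$. By Lemma \ref{lem:stab}, both chains have eventually completed step $k-1$ before $s_{ik}$, and $x=W(s_{ik})-W(\tau_{k-1})\to\bar x_k$. In the time scale of $\beta_{ik}$, the times $\tau_k$ and $\tau_k^i$ are the first zeros of
\[
G(u)=\frac{g(x+r_i\beta_{ik}(u))-1}{\gamma_kr_i},\qquad
\tilde G(u)=\frac{g(x-r_iv_{k-1}^i+r_i\beta_{ik}(u))-1}{\gamma_kr_i},
\]
respectively. We have $\max(G(0),\tilde G(0))=0$. So (\ref{eq:strict}) gives, locally uniformly,
\[
G\to\nu_k\cdot\bar\beta_{ik}-z^-,\qquad \tilde G\to\nu_k\cdot\bar\beta_{ik}-z^+ .
\]
The path $\bar\beta_{ik}$ is independent of $(\nu_k,z)$. Each limit function therefore takes positive values immediately after its first zero, and the first zeros converge. It follows that $v_k^i$ converges. Its limit is $\mathop{\rm sgn}z$ times the position of $\bar\beta_{ik}$ when $\nu_k\cdot\bar\beta_{ik}$ first equals $|z|$.

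Consequently the vectors $\bar v_M^1,\dots,\bar v_M^L$ are independent given $\bar W$. By Brownian scaling, $\bar v_M^i$ has the conditional law of
\begin{equation}\label{eq:prod}
(\nu_1\cdot\bar v_0^i)\,\prod_{k=1}^{M-1}(\nu_{k+1}\cdot Y_k)\;Y_M .
\end{equation}
Here the $Y_k$ are conditionally independent, and $Y_k$ has the hitting distribution of the hyperplane $\{x:\nu_k\cdot x=1\}$ for Brownian motion started at $0$.

\emph{Step 3: the exponent vanishes, whatever the normals are.} The component of $Y_k$ in a unit direction orthogonal to $\nu_k$ is standard Cauchy. It thus has the law of $\cot\omega$, with $\omega$ uniform on $(0,\pi)$. If $\theta$ is the angle between $\nu_k$ and $\nu_{k+1}$, then $\nu_{k+1}\cdot Y_k$ has the law of
\[
\cos\theta+\sin\theta\cot\omega=\frac{\sin(\omega+\theta)}{\sin\omega}.
\]
The variables $\log|\sin(\omega+\theta)|$ and $\log\sin\omega$ have the same square integrable law. Hence $\log|\nu_{k+1}\cdot Y_k|$ has conditional mean zero, and its variance is bounded by an absolute constant. The law of $|Y_M|$ depends only on $d$, and $|\bar v_0^i|\le1$. Chebyshev's inequality applied to the logarithm of the norm of (\ref{eq:prod}) gives
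\[
P\big(|\bar v_M^i|\ge e^{\eps M}/2\bigm|\bar W\big)\le\eps/2\qquad\text{for }M\ge M_0(\eps,d).
\]
By conditional independence and Chebyshev's inequality again, more than $\eps L$ of these events occur with probability at most $1/(\eps^2L)$. This condition defines a closed set of vectors $(v_M^i)_i$, so (\ref{eq:claim}) follows.
\end{proof}

\subsection{Proof of the uniform law of large numbers}

The parameters are chosen in the following order. First we take $a\le1/(8\lambda)$ and $\eps$, both small in terms of $\kappa$. Next we take $M\ge1/\eps$ as in Lemma \ref{lem:key}, and then $p$ small in terms of $M$ and $\eps$. The lemma supplies $L$, $r_i$ and $r_*$, and we put $\eta=\lambda r_*$.

We may assume that $N=nM$ for an integer $n$. We prolong every chain by exact steps until it has $N+1$ steps. For $0\le b<n$, the steps $bM+1,\dots,(b+1)M$ form \emph{block} $b$. ``With high probability'' means with probability tending to one as $N\to\infty$.

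\emph{Step 1: fine codes.} Let $\zeta_0=0$, and let $\zeta_{j+1}$ be the first time after $\zeta_j$ at which $|W-W(\zeta_j)|=r_*$. With high probability $\zeta_{N^2}>N$.

A \emph{fine code} consists of $j_0\in\{0,\dots,N^2-1\}$ and positive integers $j_1,\dots,j_{N+1}$. It defines stopping times as follows. Put $\sigma_0=\zeta_{j_0}$, and let $\sigma_k$ be the time $u_{j_k}$ of Lemma \ref{lem:step} for $\sigma=\sigma_{k-1}$, $c=W(\sigma_{k-1})$ and $r=r_*$.

By part (b) of that lemma, the times of a valid fine code form a $2\lambda r_*$-chain. By part (c) and induction, on $\{\zeta_{N^2}>N\}$ every $\eta$-chain with $t_0\le N$ has a valid fine code such that
\begin{equation}\label{eq:fine}
\sigma_k\le t_k,\qquad |W-W(\sigma_k)|\le r_*\ \text{ on }[\sigma_k,t_k],\qquad 0\le k\le N+1 .
\end{equation}

\emph{Step 2: every valid fine code has a good scale.} Let $[x]_i$ be a nearest point to $x$ in the lattice $(r_i/\sqrt d)\mathbb Z^d$, chosen by a fixed rule. Then $|[x]_i-x|\le r_i/2$. Call block $b$ of a fine code \emph{good} if the times $\sigma_{bM},\dots,\sigma_{(b+1)M+1}$ satisfy (G1) and (G2) with respect to the exact chains from $(\sigma_{bM},[W(\sigma_{bM})]_i)$.

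Let $E_b$ be the event that these $M+1$ steps are valid but the block is not good. By Lemma \ref{lem:key} and the strong Markov property, $P(E_b\mid\cF_{\sigma_{bM}})\le p$. The first condition in (G1) ensures that $E_b\in\cF_{\sigma_{(b+1)M+1}}$. Thus the bounds multiply over blocks of equal parity. The probability that a given code is valid and has more than $\eps n$ blocks which are not good is therefore at most $2^np^{\eps n/2}$. By (\ref{eq:count}), the probability that this happens for some code is at most
\[
N^2C_1^{nM+1}\big(2^np^{\eps n/2}\big)^{1/2}.
\]
This tends to zero if $p$ is small in terms of $M$ and $\eps$. Here we use that $C_1$ does not depend on $r_*$.

Now average over the scales. With high probability, for every valid fine code there are $i\le L$ and a set $\cB$ of at most $2\eps n$ blocks with the following property. Each block outside $\cB$ satisfies (G1), and satisfies the inequality in (G2) for this particular $i$.

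\emph{Step 3: coarse codes.} A \emph{coarse code} consists of
\begin{itemize}
\item a scale $i\le L$, a number $j_0<N^2$, and a set $\cB$ of at most $2\eps n$ blocks;
\item vectors $z_0,\dots,z_{n-1}\in(r_i/\sqrt d)\mathbb Z^d$ with $|z_b|\le2\Lambda r_i$;
\item a positive integer $j_k$ for every step $k$ of a block in $\cB$.
\end{itemize}
Since $n\le\eps N$, the number of choices in the first two items is at most
\begin{equation}\label{eq:few}
LN^2\,2^n(C\Lambda)^{dn}\le LN^2e^{C\eps N}.
\end{equation}

A coarse code defines stopping times $\sigma_0'=\zeta_{j_0},\sigma_1',\dots,\sigma_N'$. At the start of block $b$ put $c_b=[W(\sigma'_{bM})]_i+z_b$. Then $g(W(\sigma_{bM}')-c_b)\le2\lambda a\le1/2$. If $b\notin\cB$, the next $M$ times are those of the exact chain from $(\sigma'_{bM},c_b)$. If $b\in\cB$, they are the times $u_{j_k}$ of Lemma \ref{lem:step} with $r=r_i$. Here $c=c_b$ in the first step, and $c=W(\sigma'_{k-1})$ in the other steps.

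Take a valid fine code, with $i$ and $\cB$ as in Step 2. We claim that there is a valid coarse code with the same $j_0$ such that
\begin{equation}\label{eq:coarse}
\osc(\sigma_k,\sigma_k')\le a\quad(k\le N),\qquad
|W(\sigma_{bM})-W(\sigma'_{bM})|\le\Lambda r_i\quad(b\le n).
\end{equation}
Suppose that this holds up to the start of block $b$. We can then choose $z_b$ so that $c_b=[W(\sigma_{bM})]_i$. Between $\sigma_{bM}$ and $\sigma'_{bM}$ we have $g(W-c_b)\le\lambda(a+r_i)\le1/2$. Hence the exact chains from $(\sigma_{bM},c_b)$ and $(\sigma'_{bM},c_b)$ coincide. If $b\notin\cB$, then (G1) and (G2) carry (\ref{eq:coarse}) through the block. If $b\in\cB$, we apply Lemma \ref{lem:step}(c) $M$ times to the $\lambda r_i$-chain $(\sigma_k)$. It yields valid indices with $|W-W(\sigma_k')|\le r_i$ on $[\sigma'_k,\sigma_k]$. This proves the claim.

\emph{Step 4: all valid coarse codes obey the law of large numbers.} Fix a coarse code. Let $\xi_k$ be one of
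\[
\sigma_k'-\sigma'_{k-1}-E\tau_1,\qquad
\varphi\big(W(\sigma'_k)-W(\sigma'_{k-1})\big)-E\varphi(W(\tau_1)),
\]
or a fixed entry of $\int_{\sigma'_{k-1}}^{\sigma'_k}(W-W(\sigma'_{k-1}))\,dW\tp$. During each step $W$ stays within $3\lambda$ of $W(\sigma'_{k-1})$, whether or not the code is valid. Exit times from balls have exponential tails, so
\[
E\big(e^{c_0|\xi_k|}\bigm|\cF_{\sigma'_{k-1}}\big)\le C .
\]
The conditional mean of $\xi_k$ is zero unless step $k$ is the first of its block or belongs to a block in $\cB$. There are at most $3\eps N$ such steps, and their conditional means are bounded by $C$. For $\eps$ small, the exponential maximal inequality for martingales gives, with a new $c_0>0$,
\[
P\Big(\max_{k\le N}|\xi_1+\dots+\xi_k|>\kappa N/2\Big)\le2e^{-c_0\kappa^2N}.
\]
By (\ref{eq:count}) and (\ref{eq:few}), the probability of such a deviation for some valid coarse code is at most
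\[
CLN^2e^{C\eps N}C_1^{2\eps N}e^{-c_0\kappa^2N/2}.
\]
This tends to zero if $\eps$ is a sufficiently small multiple of $\kappa^2$.

\emph{Step 5: return to the chain.} By (\ref{eq:fine}) and (\ref{eq:coarse}), with high probability every $\eta$-chain with $t_0\le N$ is accompanied by times $\sigma'_k$ with $\osc(t_k,\sigma_k')\le2a$. These times satisfy the three inequalities of the theorem with $\kappa/2$ in place of $\kappa$. In particular $\sigma'_N\le CN$.

For fixed $C'$ and $D$, the following bounds hold on $[0,C'N]$ with high probability:
\begin{equation}\label{eq:reg}
\begin{gathered}
|W|\le N^{2/3},\qquad \osc(t,t+N^{1/10})>D,\\
\Big|\int_s^tW\,dW\tp\Big|\le N^{3/4}\quad\text{whenever }|t-s|\le N^{1/10}.
\end{gathered}
\end{equation}
They follow from the exponential bounds for martingales and exit times, with a union bound over integer starting times. Hence $|t_k-\sigma'_k|\le N^{1/10}$, and the It\^o integrals belonging to the two sequences differ by $O(N^{3/4})$. Corresponding increments differ by at most $4a$, and $\varphi$ is uniformly continuous on bounded sets. Finally, summation by parts shows that the two Riemann sums differ by at most $CaN+CN^{2/3}$. For small $a$ and large $N$ each total error is below $\kappa N/2$. This proves Theorem \ref{thm:bm}. \qed

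\subsection{A version for windows of fixed length}

Fix a constant $D\ge2$ and consider bodies of diameter at most $D$. Let $w\in C([0,H];\R^d)$ with $w(0)=0$. A \emph{$K$-partition} of $w$ is a sequence
\[
\pi:\quad 0=t_0\le t_1<\dots<t_k\le t_{k+1}=H,\qquad k\ge0,
\]
such that $t_1,\dots,t_k$ is a $0$-chain for $K$, and $w$ has oscillation at most $D$ on $[0,t_1]$ and on $[t_k,H]$. With $\Delta_j=w(t_{j+1})-w(t_j)$ put
\[
N(\pi)=k,\qquad \Psi(\pi)=\sum_{j=1}^{k-1}\varphi(\Delta_j),\qquad R(\pi)=\sum_{j=0}^kw(t_j)\Delta_j\tp .
\]
For $\mu\in\R$ define
\begin{equation}\label{eq:err}
\cE_H(K,\mu,w)=\sup_{\pi,\pi'}\big\{|\Psi(\pi)-\mu H|+|N(\pi')-H|+|R(\pi)-R(\pi')|\big\}.
\end{equation}
Here $\pi$ runs over the $K$-partitions and $\pi'$ over the partitions for the unit ball.

\begin{corollary}\label{cor:window}
Let $B$ be Brownian motion with covariance $\Sigma$, where $\tr\Sigma=1$. Then $H^{-1}\cE_H(K,\mu_\varphi(K,\Sigma),B)\to0$ in probability as $H\to\infty$.
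\end{corollary}

\begin{proof}
Write $B=\Theta W$, where $\Theta$ is injective and $W$ is standard Brownian motion in dimension $\mathop{\rm rank}\Sigma$. The chains of $B$ for $K$ are the chains of $W$ for the body $\Theta^{-1}K$. Apply Theorem \ref{thm:bm} with arbitrarily small $\kappa$ and with $N$ a large fixed multiple of $H$. Its first inequality shows that a chain inside $[0,H]$ has fewer than $N$ steps. By (\ref{eq:reg}) the two end intervals have length $O(H^{1/10})$. They contribute $o(H)$ to $R(\pi)$ and to the It\^o integral. Thus, in probability and uniformly in $\pi$,
\[
N(\pi)=\frac H{E\tau}+o(H),\quad \Psi(\pi)=\mu_\varphi(K,\Sigma)H+o(H),\quad R(\pi)=\int_0^HB\,dB\tp+o(H).
\]
The same holds for the unit ball, for which $E\tau=1$.
\end{proof}

\section{Typical price paths and the proof of the main theorem}\label{sec:game}

We now show that Investor can force short windows of $S$ to be statistically Brownian. Theorem \ref{thm:main} then follows path by path. It is enough to force each event on $\{\max|S|<R\}$ for every integer $R$. We therefore stop all strategies when $|S|$ reaches $R$.

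\subsection{Dyadic partitions}

The two lemmas of this subsection are standard (compare \cite{Vovk,PP}). We prove them in the form needed below.

\begin{lemma}\label{lem:hoef}
For each $m$ let $G_m$ be the gain of a simple strategy with at most $n_m$ holding periods. Suppose that in each period $G_m$ stays within $\gamma_m$ of its value at the start of that period. Here $n_m$ and $\gamma_m$ are constants. Investor can force $\max|G_m|\le m\gamma_m\sqrt{n_m}$ for all large $m$.
\end{lemma}

\begin{proof}
Let $\theta=1/(2\gamma_m\sqrt{n_m})$. The products $\prod(1\pm\theta\Delta G_m)$ over the periods are positive simple capital processes. They are at least $\exp(\pm\theta G_m-1/4)$, since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Start each with capital $m^{-2}$, and stop when $|G_m|$ reaches $m\gamma_m\sqrt{n_m}$. If that happens, one of them ends with at least $m^{-2}e^{m/2-1/4}$.
\end{proof}

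Let $N_m(t)$ be the number of steps of $\pi_m$ completed by time $t$.

\begin{lemma}\label{lem:dyadic}
Investor can force that $N_m(T)<m^24^m$ for all large $m$, and that $I_f^{\pi_m}$ and $V^{\pi_m}$ converge uniformly with error $O(m^22^{-m})$.
\end{lemma}

\begin{proof}
The process $4R^2+\tr V^{\pi_m}(t)-|S(t)-S(0)|^2$ is a nonnegative simple capital process. It ends with at least $4^{-m}N_m(T)$. Weighting it by $m^{-2}$ forces the first statement.

The difference $I_f^{\pi_m}-I_f^{\pi_{m+1}}$ is the gain of a strategy which trades on $\pi_m\cup\pi_{m+1}$ and holds $O(2^{-m})$. Stop it after $n_m=5(m+1)^24^m$ periods, which eventually has no effect. Lemma \ref{lem:hoef} with $\gamma_m=O(4^{-m})$ gives the bound $O(m^22^{-m})$.

Finally, put $R^\pi(t)=\sum_kS(t_k)\Delta_k(t)\tp$. Its entries are sums $I^\pi_f$ with linear $f$, and
\begin{equation}\label{eq:parts}
V^\pi(t)=S(t)S(t)\tp-S(0)S(0)\tp-R^\pi(t)-R^\pi(t)\tp .
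\end{equation}
This gives the statement for $V^{\pi_m}$.
\end{proof}

On this event $4^{-m}N_m(t)=A(t)+O(m^22^{-m})$ uniformly in $t$. The function $[S]$ is continuous and its increments are nonnegative definite. Hence $[S](t)=Q(A(t))$ for a Lipschitz function $Q$ on $[0,A(T)]$. Almost everywhere $Q'$ is nonnegative definite with trace one, and we may take $\Sigma(t)=Q'(A(t))$.

\subsection{Short windows are Brownian}

Fix an integer $H$. At level $\ell$, group the steps of $\pi_{3\ell}$ into consecutive \emph{windows} $[T_j,T_{j+1}]$, $j=0,1,\dots$, of $H16^\ell$ steps each. One incomplete window remains at the end. For a complete window let $w_j\in C([0,H];\R^d)$ be the path $2^\ell(S-S(T_j))$, with each step reparametrized affinely to last $16^{-\ell}$. Its step increments $\Delta w_j$ have length $4^{-\ell}$.

By Lemma \ref{lem:dyadic}, at the $k$-th point of $\pi_{3\ell}$ we have, uniformly in $k$,
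\begin{equation}\label{eq:clock}
A=k\,64^{-\ell}+o(4^{-\ell}),\qquad V^{\pi_{3\ell}}=Q(A)+o(4^{-\ell}).
\end{equation}
We accordingly call $[jH4^{-\ell},(j+1)H4^{-\ell})$ the \emph{clock interval} of window $j$. For $x\in[0,A(T)]$ let $j(x)$ be the index of the clock interval containing $x$. Window $j(x)$ is complete except on a set of $x$ of measure $O(4^{-\ell})$. On that set we put $w_{j(x)}=0$.

\begin{lemma}\label{lem:tangent}
Investor can force the following for all $H$. Suppose that $A(T)>0$, and let $X$ be uniform on $[0,A(T)]$. For every Borel map $\psi$ into a Euclidean space, $(\psi(X),w_{j(X)})$ converges in law to $(\psi(X),B)$ as $\ell\to\infty$. Here, given $X$, the process $B$ is Brownian motion with covariance $Q'(X)$.
\end{lemma}

In this statement the path $S$ is fixed, and the window is random only through $X$.

\begin{proof}
Let $h:[0,H]\to\mathbb C^d$ be a step function with dyadic breakpoints, whose values have rational real and imaginary parts. Let $L\ge2$ be an integer. There are countably many triples $(H,h,L)$.

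For large $\ell$ form the running product of $1+h\cdot\Delta w_j$ over the steps of window $j$, where the dot product is bilinear. Stop it after the first step at which its modulus is at least $L$, and call the result $Z_j$. The real and imaginary parts of $\sum_{j<J}(Z_j-1)$ are the values at $T_J$ of two gains. Lemma \ref{lem:hoef} applies to them with $\gamma_\ell=O(4^{-\ell})$ and $n_\ell=9\ell^264^\ell$. So Investor can force
\[
\max_J\Big|\sum_{j<J}(Z_j-1)\Big|=O(\ell^22^\ell)=o(4^\ell).
\]
Since the $Z_j$ are bounded, this implies
\begin{equation}\label{eq:weak}
E\big(F(X)Z_{j(X)}\big)\to EF(X)\qquad\text{for every bounded Borel }F .
\end{equation}
We also have $\sum|\Delta w_j|^3=H4^{-\ell}$. Hence, until it is stopped, the running product equals
\begin{equation}\label{eq:exp}
\exp\Big(\sum h\cdot\Delta w_j-\frac12\sum(h\cdot\Delta w_j)^2+o(1)\Big).
\end{equation}

We first prove tightness. Let $\alpha>0$ be rational. Let $h$ equal $\pm\alpha/s$ times a coordinate vector on a dyadic interval of small length $s$, and zero elsewhere. Then $\sum(h\cdot\Delta w_j)^2\le\alpha^2/s$. Suppose that on this interval the coordinate moves by $2\alpha$ from its initial value in the chosen direction. By (\ref{eq:exp}) the product then reaches $L=\lfloor e^{\alpha^2/(3s)}\rfloor$. As $Z_j\ge0$, (\ref{eq:weak}) shows that the upper limit of the probability of this move is at most $1/L$. There are $2dH/s$ choices of $h$, and $2dH/(sL)\to0$ as $s\to0$. So the laws of $w_{j(X)}$ are tight.

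Next take $h=\sqrt{-1}\,\chi$ with $\chi$ real. The product is bounded, so for large $L$ it is never stopped. By (\ref{eq:clock}), at every interior point $x$ where $Q$ is differentiable,
\[
\sum(\chi\cdot\Delta w_{j(x)})^2\to\int_0^H\chi\tp Q'(x)\chi\,du .
\]
Now (\ref{eq:weak}), (\ref{eq:exp}) and bounded convergence give
\[
E\Big(F(X)\exp\Big(\sqrt{-1}\int\chi\cdot dw_{j(X)}\Big)\Big)\to
E\Big(F(X)\exp\Big(-\frac12\int_0^H\chi\tp Q'(X)\chi\,du\Big)\Big)
\]
for all bounded Borel $F$. This identifies the limit law.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a path in the events of Lemmas \ref{lem:dyadic} and \ref{lem:tangent}. These events do not involve $K(\cdot)$, $\varphi$ or the partitions $\pi(n)$, which we now take arbitrarily. From here on constants may depend on the path, the shape and $\varphi$. It suffices to prove convergence along a subsequence of any given subsequence.

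\emph{Normalization.} Passing to a subsequence, choose integers $\ell=\ell_n$ with $2^\ell\delta_n\to\gamma<\infty$, where $\gamma$ is so large that every $\gamma K(t)$ contains the ball of radius $4$. For large $n$ each completed step of $\pi(n)$ has length at least $3\cdot2^{-\ell}$. It therefore contains a point of $\pi_\ell$ in its interior. Let $k_j$ and $k_j'$ be the numbers of points of $\pi(n)$ and $\pi_\ell$ in window $j$, where complete windows are taken open on the right. Then
\begin{equation}\label{eq:dom}
k_j\le k_j'+1,\qquad 4^{-\ell}\sum_jk_j'\to A(T),
\end{equation}
where the sum includes the incomplete window.

Replace $K$ by $\gamma K$, $\varphi$ by $\gamma^2\varphi(\cdot/\gamma)$ and $\delta_n$ by $2^{-\ell}$. This leaves $\mu_\varphi$ unchanged, and it changes $\eta_n$ and $C_\varphi^{\pi(n)}$ by $o(1)$. So we may assume that $\delta_n=2^{-\ell}$. Take $D=2\max_t\mathop{\rm diam}K(t)$.

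\emph{Most windows are regular.} Suppose first that $A(T)>0$. Put
\[
t(x)=\min\{t:A(t)=x\},\qquad \mu(x)=\mu_\varphi\big(K(t(x)),Q'(x)\big).
\]
The function $\mu$ is bounded and Borel, and the right-hand side of (\ref{eq:C}) equals $\int_0^{A(t)}\mu(x)\,dx$.

Through the reparametrization of window $j$, the partitions $\pi(n)$ and $\pi_\ell$ induce partitions $\pi^j$ and $\pi'^j$ of $[0,H]$. Let $e_n(x)$ be the expression in braces in (\ref{eq:err}) for $w_j$, $\pi^j$, $\pi'^j$ and $\mu(x)$, where $j=j(x)$. Put $e_n(x)=\infty$ if there is no such complete window. We claim that for $\kappa\in(0,1)$
\begin{equation}\label{eq:usc}
\limsup_nP\big(e_n(X)>\kappa H\big)\le P\big(\cE_H(K(t(X)),\mu(X),B)\ge\kappa H\big).
\end{equation}

For all but countably many $x$, both ends of window $j(x)$ tend to $t(x)$. By Lemma \ref{lem:tangent} and the Skorokhod representation we may therefore take copies $X_n$ of $X$ for which, almost surely,
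\[
\big(T_{j(X_n)},\,T_{j(X_n)+1},\,\mu(X_n),\,w_{j(X_n)}\big)\to\big(t(X),\,t(X),\,\mu(X),\,B\big).
\]
Along such a realization the paths converge uniformly, so the induced partitions have a bounded number of points. The bodies used inside the window converge to $K(t(X))$, and $\eta_n\to0$. Hence every subsequential limit of $\pi^j$ is a $K(t(X))$-partition of $B$. Likewise every limit of $\pi'^j$ is a partition for the unit ball. It follows that $\limsup e_n(X_n)\le\cE_H(K(t(X)),\mu(X),B)$, which proves (\ref{eq:usc}). The same compactness argument shows that $\cE_H$ is upper semicontinuous, hence Borel.

By Corollary \ref{cor:window} and dominated convergence we can fix $H\ge1/\kappa$ so that the right-hand side of (\ref{eq:usc}) is less than $\kappa$. Call a window \emph{regular} if $e_n(x)\le\kappa H$ for some $x$ in its clock interval. For large $n$ there are at least $(1-\kappa)A(T)4^\ell/H$ regular windows, and each has $|k'_j-H|\le\kappa H$. Subtracting from (\ref{eq:dom}) we obtain
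\begin{equation}\label{eq:irr}
4^{-\ell}\sum_{j\text{ not regular}}(k_j+k_j'+1)\le C\kappa+o(1).
\end{equation}
If $A(T)=0$, take any $H\ge1/\kappa$ and call no window regular. Then (\ref{eq:irr}) follows directly from (\ref{eq:dom}) and (\ref{eq:clock}).

\emph{Proof of (\ref{eq:C}).} In a regular window $|\Psi(\pi^j)|\le CH$. Moreover $|\Psi(\pi^{j(x)})/H-\mu(x)|\le\kappa$ outside a set of $x$ of measure at most $\kappa A(T)$. Hence
\[
\sum_{j\text{ regular}}\Big|4^{-\ell}\Psi(\pi^j)-\int_{\{j(x)=j\}}\mu(x)\,dx\Big|\le C\kappa+o(1).
\]
The other windows contribute at most $C\kappa+o(1)$ to either side of (\ref{eq:C}), by (\ref{eq:irr}) and the bound on their clock length. So does the part before $t$ of the window containing $t$. The steps which cross window boundaries contribute at most $C/H+o(1)$. Since $\kappa$ is arbitrary, (\ref{eq:C}) follows.

\emph{Proof of (\ref{eq:V}).} Inserting one point into $\pi(n)$, into $\pi_\ell$, or into a refinement of either changes $R^\pi$ by $O(4^{-\ell})$. Inserting all the $T_j$ therefore costs at most $C/H+o(1)$. After this insertion a regular window contributes $4^{-\ell}(R(\pi^j)-R(\pi'^j))$ to $R^{\pi(n)}-R^{\pi_\ell}$. These contributions have total size at most $C\kappa+o(1)$. By passing to the common refinement, we see that any window, or initial part of a window, contributes $O(4^{-\ell}(k_j+k_j'+1))$. With (\ref{eq:irr}) and $\kappa\to0$ we conclude that
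\begin{equation}\label{eq:R}
\max_{t\le T}\big|R^{\pi(n)}(t)-R^{\pi_\ell}(t)\big|\to0 .
\end{equation}
Now (\ref{eq:V}) follows from (\ref{eq:parts}).

\emph{Proof of (\ref{eq:I}).} Let $u_i$ be the $O(4^\ell)$ points of $\pi(n)\cup\pi_\ell$, and let $\Delta_i(t)$ be the corresponding increments. Let $y_i$ and $y_i'$ be the prices at the last points of $\pi(n)$ and $\pi_\ell$ not later than $u_i$. With $f'$ denoting the Jacobian matrix,
\[
I_f^{\pi(n)}(t)-I_f^{\pi_\ell}(t)=\sum_i\tr\big(f'(S(u_i))\,(y_i-y_i')\Delta_i(t)\tp\big)+o(1)
\]
uniformly in $t$. The matrices $(y_i-y'_i)\Delta_i(t)\tp$ have bounded total size. Their partial sums are values of $R^{\pi(n)}-R^{\pi_\ell}$, which tend to zero by (\ref{eq:R}). Approximating the continuous function $f'(S(\cdot))$ uniformly by step functions, we see that the sum tends to zero uniformly. This proves (\ref{eq:I}) and the theorem. \qed

\section{Necessity of vanishing slippage}\label{sec:sharp}

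Theorem \ref{thm:main} allows $\eta_n$ to tend to zero arbitrarily slowly. It does not allow a fixed positive slippage, however small.

\begin{proposition}\label{prop:sharp}
Let $S$ be standard Brownian motion in $\R^d$ on $[0,1]$, let the shape be the unit ball, and let $\eta\in(0,1)$. There is $c>0$ such that almost surely, for all large $\ell$, some $(2^{-\ell},\eta)$-partition $\pi$ satisfies $\tr V^\pi(1)\ge d+c$.
\end{proposition}

\begin{proof}
Rescale to tick size $1$ and horizon $n=4^\ell$. Each step will be a first exit from a ball of radius $1$ or $1+\eta$. Put $Y(t)=\tr V^\pi(t)-d\cdot t$.

Suppose that the partition up to the integer time $j$ and the radius of the current step are $\cF_j$-measurable. Consider two continuations over $[j,j+1]$. In the first all new steps have radius $1$, and in the second they all have radius $1+\eta$. Let $Y'$ and $Y''$ be the resulting increments of $Y$. By It\^o's formula they are stochastic integrals with integrands bounded by $4$. Given $\cF_j$, they thus have mean zero and bounded variance.

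For any $v>0$ there is $p_0>0$ such that, with conditional probability $p_0$, the increment of the path on $[j,j+1]$ stays within $\eta/100$ of a fixed linear motion with speed $v$. On this event each complete step of radius $\rho$ lasts between $(\rho-\eta/50)/v$ and $(\rho+\eta/50)/v$. Hence $Y''-Y'\ge\eta v/2-C$ with an absolute constant $C$. Fix $v$ so that this is at least $1$. Then
\[
E\big(\max(Y',Y'')\bigm|\cF_j\big)=\tfrac12E\big(|Y'-Y''|\bigm|\cF_j\big)\ge p_0/2 .
\]
At time $j+1$ keep the continuation with the larger increment. Chebyshev's inequality gives $P(Y(n)<p_0n/4)=O(1/n)$. The Borel--Cantelli lemma completes the proof, with $c=p_0/4$.
\end{proof}

\section{Some discussions}\label{sec:disc}

We have shown that for typical continuous price paths the limit order measurement of \cite{KTT} converges as the tick size tends to zero. The limiting quadratic variation does not depend on the convex order region. The number of trades depends on the region only through a mean exit time.

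Our argument gives no rate of convergence, because the scales in Lemma \ref{lem:key} come from a weak limit. For the sphere it would be interesting to find the rate in (\ref{eq:divider}), and the size of the largest bias that a slippage $\eta$ can produce.

Corollary \ref{cor:sos} determines the limit of the hindsight capital. It does not treat the deficiency of the sequential optimizing strategy relative to this capital. That term is sensitive to the first $o(\delta^{-2})$ trades, which Theorem \ref{thm:main} does not control.

Finally, the proof relies on the Markov property and on the Cauchy law of hitting points. It says nothing about paths with a different degree of jaggedness, such as multi-dimensional fractional Brownian motion.

\appendix
\section{A stability lemma}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
By the strong Markov property it suffices to prove differentiability for $k=1$. The case $d=1$ is trivial. For $d\ge2$, the points where the convex function $g$ is not differentiable form a cone of Lebesgue measure zero. This cone meets $\partial K$ in a set of $(d-1)$-dimensional Hausdorff measure zero. So it is enough to show that
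\[
P(|W(\tau_1)-x|\le r)\le Cr^{d-1},\qquad x\in\partial K .
\]
Take a supporting hyperplane of $K$ at $x$. It is not hit before $\tau_1$. From any point within $r$ of $x$, Brownian motion first hits this hyperplane within $3r$ of $x$ with probability bounded below. From the origin, the hitting distribution of the hyperplane has a density bounded uniformly in $x$. The estimate follows.

Consider next the supporting hyperplane at the $k$-th exit point. Brownian motion crosses it immediately after $\tau_k$. Hence almost surely there are times $u>\tau_k$, arbitrarily close to $\tau_k$, with $g(w(u)-w(\tau_{k-1}))>1$.

Fix such a path $w$, and suppose inductively that $t_{k-1}^n\to\tau_{k-1}$. For each of these times $u$ we have $g(w_n(u)-w_n(t^n_{k-1}))>1+\eta_n$ for large $n$, so that $t_k^n<u$. If instead $\tau_{k-1}<u<\tau_k$, then the maximum of $g(w-w(\tau_{k-1}))$ on $[\tau_{k-1},u]$ is less than $1$. For large $n$ we then have $g(w_n-w_n(t_{k-1}^n))<1-\eta_n$ on $[t^n_{k-1},u]$, so that $t_k^n>u$. Therefore $t_k^n\to\tau_k$.
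\end{proof}

\begin{thebibliography}{99}
\bibitem{BCP} K. Burdzy, Z.-Q. Chen and S. Pal. Brownian earthworm. \emph{Ann. Probab.} 41 (2013). arXiv:1011.5442.
\bibitem{CLPT} R. V. Chacon, Y. Le Jan, E. Perkins and S. J. Taylor. Generalised arc length for Brownian motion and L\'evy processes. \emph{Z. Wahrsch. Verw. Gebiete} 57 (1981), 197--211.
\bibitem{DLMP} P. Das, R. {\L}ochowski, T. Matsuda and N. Perkowski. Level crossings of fractional Brownian motion. arXiv:2308.08274.
\bibitem{DOS} M. Davis, J. Ob{\l}\'oj and P. Siorpaes. Pathwise stochastic calculus with local times. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018). arXiv:1508.05984.
\bibitem{GL} E. Gobet and N. Landon. Almost sure optimal hedging strategy. \emph{Ann. Appl. Probab.} 24 (2014), 1652--1690.
\bibitem{GS} E. Gobet and U. Stazhynski. Optimal discretization of stochastic integrals driven by general Brownian semimartingale. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018), 1556--1582.
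\bibitem{Kar} R. L. Karandikar. On pathwise stochastic integration. \emph{Stochastic Process. Appl.} 57 (1995), 11--18.
\bibitem{KTT} M. Kumon, A. Takemura and K. Takeuchi. Sequential optimizing strategy in multi-dimensional bounded forecasting games. arXiv:0911.3933 (2009).
\bibitem{Lem} M. Lemieux. \emph{On the quadratic variation of semi-martingales}. Master's thesis, University of British Columbia, 1983.
\bibitem{PP} N. Perkowski and D. J. Pr\"omel. Pathwise stochastic integrals for model free finance. \emph{Bernoulli} 22 (2016), 2486--2520.
\bibitem{Ruelle} D. Ruelle. An inequality for the entropy of differentiable maps. \emph{Bol. Soc. Brasil. Mat.} 9 (1978), 83--87.
\bibitem{SV} G. Shafer and V. Vovk. \emph{Probability and Finance: It's Only a Game!} Wiley, New York, 2001.
\bibitem{TKT} K. Takeuchi, M. Kumon and A. Takemura. A new formulation of asset trading games in continuous time with essential forcing of variation exponent. \emph{Bernoulli} 15 (2009), 1243--1258.
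\bibitem{Vovk} V. Vovk. Continuous-time trading and the emergence of probability. \emph{Finance Stoch.} 16 (2012), 561--609.
\end{thebibliography}

\end{document}
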